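# The Breakdown Point of the Modified Spatial Rank Covariance Matrix: A Short Proof of Two Bounds and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu, Dang and Chen (2013) state a formula for the finite sample breakdown point of the scatter estimator that combines the eigenvectors of the spatial rank covariance matrix with the scale estimator $\mathrm{MAD}_k$. It concerns $n$ points in $\mathbb R^d$ with $n>2c-k+1$, where $c$ is the largest number of them on one hyperplane. Under this assumption we give a short, self-contained proof that the formula is always a lower bound, is exact for $k>c$, and is within $(c-k+1)/n$ of the true value for $k\le c$. The proof applies to any orthonormal basis. Equality for all samples cannot be proved, because it is false: for $k=1$ there are arbitrarily large planar samples where the formula gives $1/n$ and the breakdown point exceeds $1/25$. A separate argument restores equality for every $k$ when the sample is in general position, $d\ge2$ and $n\ge100d$.

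**Key words and phrases:** Breakdown point; median absolute deviation; scatter estimator; shortest half; spatial rank.

## 1 Introduction

One outlying observation can make the sample covariance matrix arbitrarily large. An inexpensive remedy is to estimate the principal directions first and then measure the spread along each of them robustly. Marden (1999) and Visuri, Koivunen and Oja (2000) obtained the directions from spatial signs and ranks. The rank version is called the modified spatial rank covariance matrix (MRCM) by Yu, Dang and Chen (2013).

The main breakdown result of Yu et al., their Theorem 3.3, is the following. Let $c$ be the largest number of points of a sample $\mathbb Z=\{z_1,\dots,z_n\}\subset\mathbb R^d$ on one hyperplane. If $n>2c-k+1$, then the MRCM $\tilde\Sigma$ with scale $\mathrm{MAD}_k$ is asserted to have breakdown point

$$
\varepsilon(\tilde\Sigma,\mathbb Z)=
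\begin{cases}
\lfloor (n-2c+k+1)/2\rfloor/n, & 1\le k\le c,\\
\lfloor (n-k+2)/2\rfloor/n, & c+1\le k\le n.
\end{cases}\tag{1}
$$

Their argument has three stages. It takes the univariate breakdown point of $\mathrm{MAD}_k$ from Gather and Hilker (1997), passes to all projections by the uniform breakdown theory of Tyler (1994), and returns to the eigenvectors by orthogonal equivariance. We know of no other proof of (1). The third stage is invalid, and **the first line of (1) is false in general**. We therefore prove a corrected statement in place of (1).

The contributions are these.

1. Under the original assumption, (1) is a lower bound for every $k$, and its second line is exact. One elementary inequality for $\mathrm{MAD}_k$ replaces both cited results, and equivariance is not needed.
2. A planar example with $k=1$ shows that the first line can be too small by a factor of order $n$.
3. The first line is nevertheless exact for samples in general position with $d\ge2$ and $n\ge100d$.

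The simplification is the first item. The third is a repair, and its proof is longer than the invalid step it replaces.

Several ingredients are borrowed. The shortest interval covering a majority of the data is a known scale estimator (Rousseeuw and Leroy, 1988). Preventing implosion through the minimal thickness of subsets of the original data is standard; see Raymaekers and Rousseeuw (2019, Proposition 3). So is forcing breakdown by translating part of the sample; see Lopuhaä and Rousseeuw (1991). Tyler (2005) observed that robust scales give a high breakdown point even along non-robust directions, a point also made by Yu et al. and by Magyar and Tyler (2014).

Section 2 defines the estimator, Section 3 states the results, and Section 4 describes what remains undecided. The proofs are in the Appendix.

## 2 Spatial rank covariance matrix and its modified version

### 2.1 Spatial ranks

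Let $S(x)=x/\|x\|$, with $S(0)=0$. For a sample $\mathbb Y=\{y_1,\dots,y_N\}$, in which points may be repeated, put

$$
r_i=\sum_{j}S(y_i-y_j),\qquad Q(\mathbb Y)=\sum_i r_ir_i^T .
$$

We call the $r_i$ the ranks. The spatial rank covariance matrix is a positive multiple of $Q(\mathbb Y)$. The ranks sum to zero, so for every vector $x$,

$$
\sum_i(r_i+x)(r_i+x)^T=Q(\mathbb Y)+Nxx^T. \tag{2}
$$

For $N$ distinct points on a line with unit direction $v$, the ranks are $(2i-N-1)v$. Hence $Q=K_Nvv^T$, where

$$
K_N=\sum_{i=1}^N(2i-N-1)^2=(N^3-N)/3 .
$$

### 2.2 The modified estimator

Fix $1\le k\le n$. Given $n$ real numbers, let $D_1\le\dots\le D_n$ be their absolute deviations from their median, and set

$$
\mathrm{MAD}_k=\tfrac12\left(D_{\lfloor (n+k)/2\rfloor}+D_{\lfloor (n+k+1)/2\rfloor}\right).
$$

For a sample $\mathbb Y$ of size $n$, let $s_1,\dots,s_d$ be an orthonormal eigenbasis of $Q(\mathbb Y)$. The MRCM is

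$$
\tilde\Sigma(\mathbb Y)=\sum_{j=1}^d \mathrm{MAD}_k(s_j^T\mathbb Y)^2\,s_js_j^T .
$$

When $Q(\mathbb Y)$ has a multiple eigenvalue, the basis may be selected by any rule. Our results hold for every such rule.

## 3 Breakdown property of MRCM

We use the replacement breakdown point of Donoho and Huber (1983), in the determinant form adopted by Yu et al. Thus $\varepsilon(\tilde\Sigma,\mathbb Z)$ is the least $m/n$ for which $\det\tilde\Sigma(\mathbb Y)$ fails to stay bounded away from $0$ and $\infty$ as $\mathbb Y$ ranges over the samples obtained by replacing $m$ points of $\mathbb Z$.

### 3.1 Bounds for an arbitrary sample

Write

$$
h=\lfloor (n+k+1)/2\rfloor,\qquad p=h-c,\qquad q=n-h+1 .
$$

Then $n/2<h\le n$, and the assumption $n>2c-k+1$ implies $h>c$. The two numerators in (1) are $p$ and $q$. Since $q-p$ equals $c-k$ or $c-k+1$, formula (1) says that $\varepsilon(\tilde\Sigma,\mathbb Z)=\min(p,q)/n$.

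For a unit vector $u$, let

$$
W(u,\mathbb Y)=\min_{|I|=h}\ \max_{i,j\in I}\,u^T(y_i-y_j)
$$

be the length of the shortest interval containing $h$ of the projections $u^Ty_i$.

**Lemma 3.1** *For every sample $\mathbb Y$ of size $n$ and every unit vector $u$,*

$$
\tfrac14W(u,\mathbb Y)\le \mathrm{MAD}_k(u^T\mathbb Y)\le W(u,\mathbb Y).
$$

Breakdown therefore means that $\prod_jW(s_j,\mathbb Y)$ is not bounded away from $0$ and $\infty$. The median plays no further part.

**Theorem 3.1** *If $n>2c-k+1$, then*

$$
\frac{\min(p,q)}{n}\le\varepsilon(\tilde\Sigma,\mathbb Z)\le\frac qn .
$$

*In particular, (1) holds when $k>c$, and also when $k=c$ and $n+c$ is odd. For every $k\le c$, the breakdown point exceeds the value in (1) by at most $(c-k+1)/n$.*

**Remark 3.1** (i) Taking $k=c+1$ gives $\varepsilon(\tilde\Sigma,\mathbb Z)=\lfloor (n-c+1)/2\rfloor/n$ for every sample not contained in a hyperplane. In general position, that is, for $c=d$, this is the bound of Davies (1987) for affine equivariant estimators. So the claim of Yu et al. that a suitable scale attains this value is correct.

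(ii) The proof uses only the orthonormality of $s_1,\dots,s_d$. The theorem holds for any data-dependent orthonormal basis.

(iii) If the basis could be chosen along with the contamination, (1) would be exact for all $k$. One would move $p$ further points into a hyperplane containing $c$ observations and include its normal in the basis.

### 3.2 Failure and recovery of equality

Yu et al. use the contamination of Remark 3.1(iii) and infer from orthogonal equivariance that $\tilde\Sigma$ is singular. But a rotation moves the normal and the eigenvectors together, so it cannot turn the normal into an eigenvector. In the next example the eigenvectors stay away from the normal under every small contamination.

**Theorem 3.2** *Let $d=2$ and $k=1$, let $c\ge12$ be even, and let $n=2c+1$. With $e_1=(1,0)^T$, put*

$$
\mathbb Z(w)=\{0\}\cup\{(2i-c-1)e_1\pm w:\ 1\le i\le c\}.
$$

*For $w=(t,t)^T$ or $w=(0,t)^T$ with $t>0$, the largest number of collinear points is $c$, the assumption $n>2c-k+1$ holds, and (1) gives $1/n$. For all sufficiently large $t$:*

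*(a) if $w=(t,t)^T$, then $\varepsilon(\tilde\Sigma,\mathbb Z(w))>c/(12n)\ge1/25$;*

*(b) if $w=(0,t)^T$, then $\varepsilon(\tilde\Sigma,\mathbb Z(w))=1/n$.*

**Remark 3.2** (i) Part (a) contradicts (1) already for $n=25$.

(ii) The two samples have the same $n$, $d$, $k$ and $c$. Hence no formula in these four numbers gives the breakdown point for all samples.

For large samples in general position, $p$ is close to $n/2$. The replaced points are then numerous enough to steer an eigenvector toward the normal of a well-chosen hyperplane.

**Theorem 3.3** *If $d\ge2$, $c=d$ and $n\ge100d$, then (1) holds for every $1\le k\le n$.*

## 4 Discussion

The guarantee contained in (1), that fewer than $\min(p,q)$ replacements cause no breakdown, follows from counting points in slabs. So does breakdown with $q$ replacements. Spatial ranks matter only for the question whether the estimator implodes earlier when $p<q$.

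When $p<q$, the samples not covered by Theorems 3.2 and 3.3 have only the bounds of Theorem 3.1. In particular, we do not decide whether (1) holds for all small samples in general position. The constant $100$ has not been optimized.

All three theorems remain valid if breakdown is defined by an eigenvalue tending to $0$ or $\infty$. Our lower bounds control every eigenvalue, and our upper bounds send the determinant to $0$ or $\infty$. The influence function results of Yu et al. are neither used nor examined here.

## 5 Appendix

Throughout, $\Delta$ is the diameter of $\mathbb Z$.

**Proof of Lemma 3.1:** By definition, $D_h/2\le\mathrm{MAD}_k\le D_h$. The interval of radius $D_h$ about the median contains $h$ projections, so $W\le2D_h$. Any interval containing $h>n/2$ projections contains the median, so $D_h\le W$. □

**Proof of Theorem 3.1:** *Lower bound.* No $c+1$ points of $\mathbb Z$ lie on a hyperplane. By compactness of the unit sphere, there is $\delta>0$ such that their projections have range at least $\delta$, for every choice of the $c+1$ points and of the direction.

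Let $\mathbb Y$ arise from $m$ replacements. If $m<p$, any $h$ points of $\mathbb Y$ include $c+1$ original ones. If $m<q$, at least $h$ original points remain. So for every unit vector $u$,

$$
W(u,\mathbb Y)\ge\delta\ \text{ if } m<p,\qquad W(u,\mathbb Y)\le\Delta\ \text{ if } m<q. \tag{3}
$$

Thus there is no breakdown for $m<\min(p,q)$.

*Upper bound.* We have $q\le h$. If $q=h$, replacing $q$ points by copies of one point makes $W$ vanish. So assume $q<h$. Choose a unit vector $v$ outside the finitely many proper subspaces spanned by differences $z_i-z_j$. Obtain $\mathbb Y_t$ by adding $tv$ to $q$ of the points.

A set $I$ of $h$ indices contains both moved and unmoved points, since $q<h$ and $n-q<h$. Let $E_I$ consist of the differences $z_i-z_j$ with $i,j\in I$ both moved or both unmoved. The range of $u^Ty_i$ over $I$ is at least $|u^Tx|$ for each $x\in E_I$, and it is also at least $t|u^Tv|-\Delta$.

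Since $h>c$, the points $z_i$, $i\in I$, span $\mathbb R^d$ affinely. So $E_I$ and one further difference span $\mathbb R^d$, and by the choice of $v$ so does $E_I\cup\{v\}$. By compactness there is $\gamma>0$ such that $\max_{x\in E_I\cup\{v\}}|u^Tx|\ge\gamma$ for all $I$ and all unit $u$. For $t\ge1+\Delta/\gamma$ it follows that

$$
W(u,\mathbb Y_t)\ge\max\{\gamma,\ t|u^Tv|-\Delta\}.
$$

Every orthonormal basis has a member with $|s_j^Tv|\ge1/\sqrt d$. Therefore

$$
\prod_jW(s_j,\mathbb Y_t)\ge\gamma^{d-1}(t/\sqrt d-\Delta)\to\infty .
$$

The remaining assertions follow from $q-p=n+c+1-2h$. □

**Proof of Theorem 3.2:** The sample $\mathbb Z=\mathbb Z(w)$ consists of two horizontal rows of $c$ points and the origin between them. Any line other than the two rows contains at most three sample points. Also $n>2c$, $h=q=c+1$ and $p=1$. This proves the preliminary assertions. Let $e_2=(0,1)^T$.

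(a) By symmetry the origin has rank $0$. As $t\to\infty$, the other ranks tend to

$$
(2i-c-1)e_1\pm(c+1)(e_1+e_2)/\sqrt2 .
$$

So the off-diagonal entry $Q_{12}(\mathbb Z)$ tends to $c(c+1)^2>cn^2/4$. Take $t$ large enough that $Q_{12}(\mathbb Z)>cn^2/4$.

Let $\mathbb Y$ arise from $m\le c/12$ replacements. View the ranks as complex numbers, so that $Q_{12}=\frac12\sum_i\operatorname{Im}r_i^2$ and $|r_i|\le n$. The rank of a retained point changes by at most $2m$, so its contribution changes by at most $2mn$. The contribution of a replaced point changes by at most $n^2$. Hence, uniformly in $\mathbb Y$,

$$
Q_{12}(\mathbb Y)\ge Q_{12}(\mathbb Z)-3mn^2\ge Q_{12}(\mathbb Z)-cn^2/4>0. \tag{4}
$$

Suppose that $m$ replacements cause breakdown. Since $m<q$, (3) excludes explosion. So there are contaminated samples $\mathbb Y_\ell$ and unit eigenvectors $u_\ell$ of $Q(\mathbb Y_\ell)$ with $W(u_\ell,\mathbb Y_\ell)\to0$. The $h$ points attaining $W$ include at least $h-m\ge4$ original points.

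The matrices $Q(\mathbb Y_\ell)$ are bounded. Pass to a subsequence along which the same four original points occur, $u_\ell\to u$, and $Q(\mathbb Y_\ell)\to Q^*$. The four points lie on a line with normal $u$. This line must be a row, so $u=\pm e_2$. But $u$ is an eigenvector of $Q^*$, so $Q^*_{12}=0$, contrary to (4).

Thus $\varepsilon(\tilde\Sigma,\mathbb Z)>c/(12n)$, and $c/(12n)\ge1/25$ for $c\ge12$.

(b) Replace the origin by $-w$. The new sample $\mathbb Y$ is symmetric about the vertical axis, so $Q(\mathbb Y)$ is diagonal. As $t\to\infty$, its diagonal entries tend to $K_c+K_{c+1}=c(c+1)n/3$ and $c(c+1)n$. For large $t$ they differ, so every orthonormal eigenbasis contains $\pm e_2$. The lower row now has $h$ points, so $W(e_2,\mathbb Y)=0$ and $\tilde\Sigma(\mathbb Y)$ is singular. □

The last proof needs two bounds on $Q$.

**Lemma 1** *Let $\mathbb G=\{z_1,\dots,z_N\}$ and $S_{ij}=S(z_i-z_j)$. Then $\operatorname{tr}Q(\mathbb G)\le\frac32K_N$, and for every unit vector $u$,*

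$$
u^TQ(\mathbb G)u\le K_N\max_{i,j}(u^TS_{ij})^2 .
$$

**Proof:** Write $Q=Q(\mathbb G)$. Since the ranks sum to zero, $\sum_{i<j}\|r_i-r_j\|^2=N\operatorname{tr}Q$. By $S_{ji}=-S_{ij}$ and the Cauchy–Schwarz inequality,

$$
\operatorname{tr}Q=\sum_{i<j}S_{ij}^T(r_i-r_j)\le\Big\{\tbinom N2N\operatorname{tr}Q\Big\}^{1/2}.
$$

So $\operatorname{tr}Q\le N^2(N-1)/2\le\frac32K_N$.

Next let $x_i=u^Tr_i$, with ordered values $x_{(i)}$, and let $g=\max_{i,j}|u^TS_{ij}|$. In the same way,

$$
\sum_ix_i^2=\sum_{i<j}(u^TS_{ij})(x_i-x_j)\le g\sum_{i<j}|x_i-x_j|=g\sum_i(2i-N-1)x_{(i)}\le g\Big\{K_N\sum_ix_i^2\Big\}^{1/2}.
$$

Since $u^TQu=\sum_ix_i^2$, the second bound follows. □

**Proof of Theorem 3.3:** By Theorem 3.1, we may assume $p<q$ and need only produce breakdown with $p$ replacements. Retain any set $\mathbb G$ of $N=n-p$ points. From $p<q$, $h>n/2$ and $n\ge100d$ we get $d\le N-p<2d$ and $p-1\ge48d$. Hence $(p-1)/(N-1)\ge0.96$, and

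$$
\kappa:=K_p/K_N\in(0.88,1),\qquad \alpha:=pNn/K_N>2 .
$$

*Step 1: choice of the hyperplane.* Let $B=Q(\mathbb G)/K_N$ have eigenvalues $\beta_1\ge\dots\ge\beta_d\ge0$ and orthonormal eigenvectors $b_1,\dots,b_d$. By Lemma 1, $\sum_j\beta_j\le3/2$, and we can label $\mathbb G$ so that the unit vector $w=S(z_1-z_2)$ satisfies $(w^Tb_1)^2\ge\beta_1$. In particular $\beta_1\le1$.

Let $H$ be a hyperplane through $z_1,\dots,z_d\in\mathbb G$, and let $e$ be its unit normal. Then $e\perp w$. For a symmetric matrix $A$, put

$$
\psi_A(\mu)=\kappa\,e^T(\mu I-A)e-\|(\mu I-A)e\|^2 .
$$

We claim that

$$
u^TBu<0.8\ \text{ for all unit } u\perp w,\qquad \psi_B(0.8)>0. \tag{5}
$$

With $x_j=0.8-\beta_j$, we have $\psi_B(0.8)=\sum_jx_j(\kappa-x_j)(e^Tb_j)^2$. If $\beta_1<0.8$, then $0<x_j<\kappa$ for all $j$, and both claims follow.

If $\beta_1\ge0.8$, then $\beta_j\le0.7$ for $j\ge2$, and $(u^Tb_1)^2\le0.2$ for all unit $u\perp w$. Thus $u^TBu\le0.2+0.8\cdot0.7<0.8$. Also $x_1\in[-0.2,0]$, and $x_j\in[0.1,0.8]$ for $j\ge2$. So $x_1(\kappa-x_1)\ge-0.24$, and $x_j(\kappa-x_j)\ge0.064$ for $j\ge2$. Therefore $\psi_B(0.8)\ge0.8\cdot0.064-0.2\cdot0.24>0$.

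*Step 2: a distant point of $H$.* Add $p$ copies of $y=z_1+tw\in H$ to $\mathbb G$, and let $A$ be the matrix $Q/K_N$ of the resulting sample. As $t\to\infty$, the shift in the ranks of the points of $\mathbb G$ tends to $-pw$, and the rank of $y$ tends to $Nw$. By (2), $A\to B+\alpha ww^T$.

This limit maps $e$ to $Be$, and its largest eigenvalue is at least $\alpha>2$. Its other eigenvalues are below $0.8$, by (5) and the min–max principle. We may therefore fix $t$ so large that $y\notin\mathbb G$, the matrix $A$ has no eigenvalue in $[0.8,2]$, $e^TAe<0.8$, and $\psi_A(0.8)>0$.

With $x=2-e^TAe>\kappa$, we have $\psi_A(2)\le\kappa x-x^2<0$. So $\psi_A(\mu)=0$ for some $\mu\in(0.8,2)$. We now use the standard description of the eigenvectors of a rank-one update (see Golub, 1973). Put

$$
f=(\mu I-A)e\ne0,\qquad v=f/\|f\|,\qquad L=A+\kappa vv^T .
$$

The equation $\psi_A(\mu)=0$ gives $\kappa vv^Te=f$, so $Le=\mu e$. The eigenvalue $\mu$ of $L$ is simple. Otherwise its eigenspace would contain a nonzero vector orthogonal to $v$, and $\mu$ would be an eigenvalue of $A$.

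*Step 3: spreading the copies.* Let $\mathbb Y_\eta=\mathbb G\cup\{y+j\eta v:1\le j\le p\}$ for $\eta>0$. The $p$ new points, taken alone, have $Q=K_pvv^T$. Applying (2) to them shows that $Q(\mathbb Y_\eta)/K_N\to L$ as $\eta\downarrow0$. Since $\mu$ is simple, the eigenbasis of $Q(\mathbb Y_\eta)$ contains, up to sign, a vector $s_\eta\to e$.

The points $z_1,\dots,z_d$ and the new points number $d+p=h$, and all converge to points of $H$. Hence $W(s_\eta,\mathbb Y_\eta)\to0$. The other factors are at most $\Delta$ by (3), so $\det\tilde\Sigma(\mathbb Y_\eta)\to0$. □
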